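\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\def\d{\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The sample complexity of learning time-consistent Nash equilibria in mean-variance games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much data is needed to learn the time-consistent Nash equilibrium of mean-variance investors who care about relative wealth and explore with Choquet regularizers. The market is unknown and may be incomplete and non-Markovian. We first show that the equilibrium maximizes a strictly concave objective, computed forward along price paths from the myopic portfolio. This replaces the missing policy improvement theorem and gives an algorithm that needs no critic, no factor model and no initial guess. Let $A$ bound the cumulative squared Sharpe ratio. If all agents trade the same assets, the minimax squared error with $n$ episodes per bit of the policy class is, up to polynomial factors in $A$, equal to $1$ for $n\le e^{A/2}$, to $\exp(-(\sqrt{2\log n}-\sqrt A)^2)$ until $n=e^{2A}$, and to $e^A/n$ afterwards. If agents specialize in different assets, the rate $e^A/n$ holds for any number of agents whose comparisons are reciprocal. On a directed ring of $N$ agents, however, $\exp(\Theta(N^2A))$ episodes are necessary and sufficient.

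\medskip
\noindent\textbf{Keywords:} Reinforcement learning; Mean-variance framework; Time-consistent Nash equilibrium; Minimax rate; Network games
\end{abstract}

\section{Introduction}

The dynamic version of the criterion of \citet{M52} is time-inconsistent. The usual remedy is to look for an equilibrium among the investor's successive selves, as in \citet{BKM17}. \citet{BC10} showed that this equilibrium is a myopic portfolio plus a hedging demand, computed under a hedge-neutral measure. \citet{C13} extended their description to semimartingale markets through the F\"ollmer--Schweizer decomposition.

These formulas require the law of the market. Within the continuous-time reinforcement learning (RL) framework of \citet{WZZ20}, \citet{DDJ23} proposed to learn the equilibrium from sample paths. \citet{GHWY25} carried the idea to two competing agents who use the Choquet regularizers of \citet{HWZ23}. They proved that exact policy iteration converges in a Gaussian mean return model, and they avoided the dimensionality explosion of multi-agent RL by splitting the game into single-agent problems. Their sample-based algorithm has no guarantee. They report that it depends on the initial value, name the lack of a policy improvement theorem as one cause, and ask for better algorithms.

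Several convergence results are now available for a single agent. \citet{HJZ24} bound the regret of learning the pre-committed strategy in a Black--Scholes market. \citet{HYZ26} prove exponential convergence of exact policy iteration for time-inconsistent drift control. Model-free algorithms for time-inconsistent problems, with convergence analyses, are developed in \citet{GHY26} and \citet{MF26}. To our knowledge, the number of episodes that the equilibrium requires has not been determined, even for one mean-variance investor, and the effect of competition on that number has not been studied.

We answer both questions for $N$ agents on a network. Each agent may have his own menu of assets, as in \citet{ET15} and \citet{LZ19}. Let $A$ bound the cumulative squared Sharpe ratio. Our contribution has three parts.

\textbf{Firstly}, we supply a substitute for policy improvement. The equilibrium of all agents and all their selves maximizes one strictly concave objective (Theorem \ref{thm:obj}). Its sample version is computed by a forward equation from the observed path and the myopic portfolio. This gives an algorithm with a finite-sample guarantee for arbitrary finite policy classes, which need not contain the equilibrium (Theorem \ref{thm:upper}).

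\textbf{Secondly}, we prove that this algorithm is optimal when the agents trade the same assets, which is the setting of \citet{GHWY25}. With $n$ episodes and classes of size $2^H$, the minimax squared error is $\mathcal R_A(H/n)$ up to polynomial factors in $A$ (Theorem \ref{thm:lower} and Corollary \ref{cor:minimax}), where
\begin{equation}\label{rate}
\mathcal R_A(\eps)=\min_{1\le p\le2}e^{(p-1)A}\eps^{2-2/p}=
\begin{cases}
1,&\eps\ge e^{-A/2},\\
\exp\big(-(\sqrt{2\log(1/\eps)}-\sqrt A)^2\big),&e^{-2A}\le\eps\le e^{-A/2},\\
e^A\eps,&\eps\le e^{-2A}.
\end{cases}
\end{equation}
Learning therefore becomes possible at $e^{(1/2+o(1))A}$ episodes. This agrees with the sample size that \citet{CD18} found for importance sampling, here between the physical and the hedge-neutral measure. Our lower bound holds for every algorithm.

\textbf{Thirdly}, we show that the dimensionality explosion depends on the direction of competition. For specialized agents the squared error is at most of order $e^{\Lambda A}H/n$, with an explicit network constant $\Lambda\le N^2/4$. One has $\Lambda=1$ on every reciprocal network, and in particular for any two agents. On a directed ring, $\exp(cN^2A)$ episodes are needed, even with two risk factors and only two possible markets (Theorem \ref{thm:ring}). Directed chains have been studied in other differential games by \citet{FFI20}.

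Section \ref{sec:2} formulates the game and the learning problem, and Section \ref{sec:3} characterizes the equilibrium. Section \ref{sec:4} constructs the concave objective. Section \ref{sec:5} presents and analyzes the algorithm, Section \ref{sec:6} proves the lower bounds, and Section \ref{sec:7} concludes.

\section{Formulation of problem}\label{sec:2}

Let $(\Omega,\mathcal F,\{\mathcal F_t\}_{0\le t\le T},\PP)$ satisfy the usual conditions and carry a $d$-dimensional Brownian motion $B$. The filtration may be larger than that of $B$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Exploratory wealth process}

There is a bond with rate $r$, and there are finitely many risky assets with
\[
\frac{\d S_l(t)}{S_l(t)}=r\,\d t+b_l(t)\,e_l(t)\cdot\d R_t,\qquad R_t=B_t+\int_0^t\theta_s\,\d s .
\]
The volatilities $b_l>0$, the unit vectors $e_l$ and the market price of risk $\theta$ are predictable. The $e_l(t)$ span $\R^d$, and $\E\int_0^Tb_l^{-2}\d t<\infty$. The cumulative squared Sharpe ratio is
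\[
A_t=\int_0^t|\theta_s|^2\,\d s .
\]

There are $N\ge2$ agents. Agent $i$ trades the assets $l\in I_i$. He draws his discounted positions independently from predictable distributions $\Pi_{il}(t)$ with means $\mu_{il}$ and variances $\sigma_{il}^2$. His exploratory wealth satisfies
\[
\d X_i=u_i\cdot\d R+\sum_{l\in I_i}b_l\sigma_{il}\,\d\overline B_{il},\qquad
u_i=\sum_{l\in I_i}\mu_{il}b_le_l\in V_i:=\mathrm{span}\{e_l:l\in I_i\},
\]
where the Brownian motions $\overline B_{il}$ are independent of each other and of $\mathcal F_T$. The \emph{mean profile} $u$ is the $N\times d$ matrix with rows $u_i$. Policies may depend on the whole market history. Like the equilibrium and the iterates in \citet{GHWY25}, they do not depend on the exploration noise or on the agents' realized wealth. We call the market \emph{common} if $V_i=\R^d$ for all $i$.

\subsection{Objective function}

Let $K=(k_{ij})$ be a nonnegative irreducible matrix with zero diagonal and spectral radius $k<1$. Put $L=I-K$ and $\hat X=LX$, so that $\hat X_i=X_i-\sum_jk_{ij}X_j$. Agent $i$ evaluates a profile $\Pi$ at time $t$ by
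\[
J_i(t;\Pi)=\E_t\Big[\hat X_i(T)+\int_t^T\lambda_i(s)\sum_{l\in I_i}\Phi_{h_i}(\Pi_{il}(s))\,\d s\Big]-\frac{\gamma_i}2\var_t[\hat X_i(T)].
\]
Here $\gamma_i>0$, the weight $\lambda_i\ge0$ is bounded, and the conditioning is on $\mathcal F_t$ and the current wealth. The Choquet regularizer is $\Phi_h(\Pi)=\int_0^1Q_\Pi(1-p)h'(p)\,\d p$, where $Q_\Pi$ is the quantile function. Each $h_i$ is concave and continuous, with $h_i(0)=h_i(1)=0$ and $0<\|h_i'\|_2<\infty$.

The network is \emph{reciprocal} if $DK$ is symmetric for some positive diagonal matrix $D$. This always holds for $N=2$. Define $\tau=L^{-1}(1/\gamma_1,\dots,1/\gamma_N)^\top$ and
\begin{equation}\label{Lambda}
\Lambda=\begin{cases}1,&\text{for a common market or a reciprocal network},\\[1mm]
\min\Big\{\dfrac1{1-k^2},\dfrac1{\sin^2(\pi/N)}\Big\},&\text{otherwise}.\end{cases}
\end{equation}
We assume throughout that $\E e^{\bar\beta A_T}<\infty$ for some $\bar\beta>\Lambda$. For a process $f$ write
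\[
[f]^2=\int_0^T|f_t|^2\d t,\qquad\|f\|^2=\E\int_0^T|f_t|^2\d t,\qquad\|f\|_{(\beta)}^2=\E\int_0^Te^{\beta A_t}|f_t|^2\d t .
\]
A policy is \emph{admissible} if $\|b_l\sigma_{il}\|<\infty$ for all $l$ and $\|u_i\|_{(\beta)}<\infty$ for some $\beta>\Lambda$.

\begin{definition}\label{def:eq}
Let $\Pi$ be an admissible profile, $\Pi_i'$ an admissible policy and $(t_j)$ a partition of $[0,T]$. Let $\Pi^{(j)}$ be obtained from $\Pi$ by letting Agent $i$ use $\Pi_i'$ on $(t_j,t_{j+1}]$. We call $\Pi$ a \emph{time-consistent Nash equilibrium} if, for all $i$ and $\Pi_i'$,
\[
\limsup_{\mathrm{mesh}\to0}\ \sum_j\E\big[J_i(t_j;\Pi^{(j)})-J_i(t_j;\Pi)\big]\le0 .
\]
\end{definition}

This is the spike variation condition, integrated over times and states. Partitions are used as in \citet{C13}, so that no Markov structure is needed.

\subsection{Learning problem}

An \emph{episode} is an independent copy of the observed market path. It contains $R$, the volatility data $(b_l,e_l)$ and any observed factors. Treating volatility as observed is natural, since quadratic covariation determines it up to the choice of a matrix square root. Preferences and $K$ are known. The process $\theta$ and the dynamics of factors and volatilities are unknown.

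A \emph{candidate} is a predictable process given by a known functional of the observed path. A \emph{learner} maps $n$ episodes, and possibly independent random variables, to a candidate mean profile $\hat u$. The agents are price takers, so the wealth under any policy can be simulated from an episode. Interactive algorithms are therefore learners in this sense. We measure the error by $\|\hat u-u^*\|$, where $u^*$ is the equilibrium mean profile and the norm is taken over a fresh episode.

\section{Time-consistent Nash equilibrium}\label{sec:3}

We start with the game at a single instant. The cycle decomposition in the next proof is the standard route to a sector condition for Markov chains; see \citet{KLO12}.

\begin{lemma}\label{lem:stage}
For each $z\in\R^{N\times d}$ there is a unique matrix $u=\Gamma z$ with
\begin{equation}\label{proj}
u_i\in V_i,\qquad (L(u-z))_i\perp V_i,\qquad i=1,\dots,N .
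\end{equation}
There is a deterministic inner product on $\R^N$ such that $|\Gamma z|^2\le\Lambda|z|^2$, where the inner product is extended to matrices by summing over columns.
\end{lemma}

\begin{proof}
In a common market $\Gamma$ is the identity, and we use the Euclidean product. Otherwise we find a positive diagonal $D$ for which $\mathcal Q(x,y)=x^\top DLy$ is positive definite and
\begin{equation}\label{sector}
\mathcal Q(x,y)^2\le\Lambda\,\mathcal Q(x,x)\,\mathcal Q(y,y).
\end{equation}
If $DK$ is symmetric, then $DL$ is symmetric and positive definite because $k<1$, and \eqref{sector} holds with $\Lambda=1$.

In general, let $(l_i)$ and $(r_i)$ be the left and right Perron vectors of $K$. Put $D=\mathrm{diag}(l_i/r_i)$ and $w_{ij}=l_ik_{ij}r_j/k$. With $x_i=r_ix_i'$ and $y_i=r_iy_i'$,
\[
\mathcal Q(x,y)=\sum_{i,j}w_{ij}\,x_i'(y_i'-ky_j'),\qquad \sum_jw_{ij}=\sum_jw_{ji}=l_ir_i .
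\]
Thus $w$ is a circulation, hence a positive combination of simple directed cycles that cover all agents. A cycle of length $m\le N$ contributes the form of a normal matrix with eigenvalues $1-ke^{2\pi\mathrm ij/m}$. Their arguments are at most $\min\{\arcsin k,\pi/2-\pi/m\}$ in absolute value. Each modulus is therefore at most $\sqrt\Lambda$ times the real part. This gives \eqref{sector} for each cycle, and the Cauchy--Schwarz inequality gives it for the sum.

Set $|x|^2=\mathcal Q(x,x)$. As $D$ is diagonal, \eqref{proj} says that $u\in V=\prod_iV_i$ and $\mathcal Q(v,u-z)=0$ for all $v\in V$. Positive definiteness gives a unique solution, and $|u|^2=\mathcal Q(u,z)\le\sqrt\Lambda|u||z|$.
\end{proof}

We use this inner product until the end of Section \ref{sec:5}, and $\Gamma^*$ denotes the adjoint. The map $\Gamma=\Gamma_t$ is predictable and observed. Note that $|x\theta^\top|=|x||\theta|$ and $\langle x\theta^\top,u\rangle=\langle x,u\theta\rangle$.

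If $\|u\|_{(\beta)}<\infty$, then $\int_0^Tu\theta\,\d t$ is square integrable, since
\begin{equation}\label{cs}
\Big(\int_0^T|u||\theta|\,\d t\Big)^2\le\frac1\beta\int_0^Te^{\beta A_t}|u|^2\d t .
\end{equation}
Let $Zu$ be its integrand with respect to $B$ in the Kunita--Watanabe decomposition. The next result extends the known form of the equilibrium to our setting.

\begin{proposition}\label{prop:eq}
An admissible profile is a time-consistent Nash equilibrium if and only if, almost everywhere,
\begin{equation}\label{quantile}
Q_{\Pi_{il}(t)}(p)=\mu_{il}(t)+\frac{\lambda_i(t)}{\gamma_ib_l^2(t)}h_i'(1-p)
\end{equation}
and
\begin{equation}\label{fix}
u=\Gamma(\tau\theta^\top-Zu).
\end{equation}
Moreover, $\|\Gamma Zu\|_{(\beta)}\le\sqrt{\Lambda/\beta}\,\|u\|_{(\beta)}$, and \eqref{fix} has a unique admissible solution $u^*$.
\end{proposition}

\begin{proof}
Fix $i$ and $\Pi_i'$, and put $\delta=u_i'-u_i$ and $\Delta_j=\int_{t_j}^{t_{j+1}}\delta\cdot\d R$. The martingale $G_t=\E_t\int_0^T(Lu)_i\cdot\d R$ has $B$-integrand $w_i=(L(u+Zu))_i$. Put
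\[
\Psi(\Pi_i)=\sum_{l\in I_i}\Big(\lambda_i\Phi_{h_i}(\Pi_{il})-\frac{\gamma_i}2b_l^2\sigma_{il}^2\Big).
\]
Since the exploration noises are independent of the market, $J_i(t_j;\Pi^{(j)})-J_i(t_j;\Pi)$ equals
\[
\E_{t_j}\Delta_j-\gamma_i\mathrm{Cov}_{t_j}(\Delta_j,G_{t_{j+1}}-G_{t_j})-\frac{\gamma_i}2\var_{t_j}\Delta_j+\E_{t_j}\int_{t_j}^{t_{j+1}}\big(\Psi(\Pi_i')-\Psi(\Pi_i)\big)\d t .
\]
The sum of the squared drift parts of the $\Delta_j$ is at most $[\delta]^2\max_j(A_{t_{j+1}}-A_{t_j})$. It tends to zero in $L^1$ by \eqref{cs} and dominated convergence. The drift parts can thus be dropped from the covariance and variance terms, and the sum in Definition \ref{def:eq} converges to
\begin{equation}\label{gain}
\E\int_0^T\Big(\delta\cdot(\theta-\gamma_iw_i)-\frac{\gamma_i}2|\delta|^2+\Psi(\Pi_i')-\Psi(\Pi_i)\Big)\d t .
\end{equation}

The function $\Psi$ does not depend on the means. So \eqref{gain} is nonpositive for every deviation exactly when $\theta/\gamma_i-w_i\perp V_i$ and $\Pi_i$ maximizes $\Psi$. The first condition, for all $i$, is \eqref{fix}. For the second, a law with mean $\mu$ and variance $\sigma^2$ has $\Phi_h\le\sigma\|h'\|_2$ by the Cauchy--Schwarz inequality, with equality exactly when $Q(p)=\mu+\sigma h'(1-p)/\|h'\|_2$; see \citet{LCLW20}. Maximizing over $\sigma$ gives \eqref{quantile}.

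Next let $y_t=\E_t\int_t^Tu\theta\,\d s$. If $u$ vanishes after $A_t$ reaches a fixed level, so do $y$ and $Zu$. It\^o's formula for $e^{\beta A_t}|y_t|^2$ then gives
\[
\|Zu\|_{(\beta)}^2\le\E\int_0^Te^{\beta A_t}\big(2\langle y,u\theta\rangle-\beta|\theta|^2|y|^2\big)\d t\le\beta^{-1}\|u\|_{(\beta)}^2 .
\]
Truncation and \eqref{cs} extend this to all $u$. For $\beta\in(\Lambda,\bar\beta]$ we have $\|\theta\|_{(\beta)}<\infty$, and the right side of \eqref{fix} is a contraction by Lemma \ref{lem:stage}.
\end{proof}

The spread in \eqref{quantile} involves only known and observed quantities. Hence only $u^*$ has to be learned.

\begin{example}\label{ex:source}
In \citet{GHWY25}, $N=2$ and $d=1$, the market is common, and $\theta=\theta(t,Y_t)$ with $\d Y=m\,\d t+v(\rho\,\d B+\sqrt{1-\rho^2}\,\d\widetilde B)$. Let $F$ be a sufficiently regular and integrable solution of
\[
F_t+(m-\rho v\theta)F_y+\tfrac12v^2F_{yy}+\theta^2=0,\qquad F(T,\cdot)=0 .
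\]
By It\^o's formula, $u^*=\tau(\theta-\rho vF_y)$ solves \eqref{fix}. This is the equilibrium in their Theorem 2.
\end{example}

\section{Policy improvement}\label{sec:4}

From now on, except in Corollary \ref{cor:unbounded} and the example after it, assume that $A_T\le A$ for a constant $A$. Put $\kappa=\Lambda(1+A)$.

Let $\vartheta$ be an $\R^d$-valued and $\varphi$ an $\R^{N\times d}$-valued predictable process, with $[\vartheta],[\varphi]<\infty$. Define an $\R^N$-valued \emph{trace} $\Xi$ by
\begin{equation}\label{trace}
\d\Xi=\Gamma^*(\varphi-\Xi\vartheta^\top)\,(\d R-\vartheta\,\d t),\qquad\Xi_0=0,
\end{equation}
and put
\[
g_\vartheta(\varphi)=\int_0^T\big\langle\varphi-\Xi\vartheta^\top,\ \Gamma(\tau\vartheta^\top)\big\rangle\,\d t .
\]
This quantity is linear in $\varphi$. If $\vartheta$ and $\varphi$ are candidates, it is computed in one forward pass through an episode. The construction uses the classical duality between linear backward and forward equations \citep{EPQ97}, and $\Xi$ is an analogue of the off-policy eligibility traces of \citet{PSS00}.

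We need the precise growth of the trace. Call $(p,\beta)$ a \emph{growth pair} if $(p,\beta)=(2,\Lambda)$, or if the market is common, $p\in[1,2]$ and $\beta=p-1$. Given such a pair, write $\bar f_t=e^{-\beta A_t/2}f_t$ for any process $f$.

\begin{lemma}\label{lem:stab}
Let $(p,\beta)$ be a growth pair, and let
\[
\d\Xi=\big(f-\Gamma^*(\Xi\theta^\top)\big)\d B+g\,\d t,\qquad\Xi_0=0,
\]
with $f,g$ predictable. Put $F=[\bar f]+\int_0^T|\bar g|\,\d t$. There is an absolute constant $C_0\ge1$ such that
\[
\big\|\sup\nolimits_t|\bar\Xi_t|\big\|_{L^s}\le C_0\kappa^2\|F\|_{L^s},\qquad s\in\{1,p\}.
\]
\end{lemma}

\begin{proof}
On an interval where $f=g=0$, the process $|\bar\Xi|^p$ is a nonnegative local supermartingale. For $(2,\Lambda)$ this follows from $|\Gamma^*(\Xi\theta^\top)|^2\le\Lambda|\Xi|^2|\theta|^2$. In a common market $\d\Xi=-\Xi\,\theta\cdot\d B$, so $|\bar\Xi|^p$ is a multiple of the stochastic exponential of $-p\int\theta\cdot\d B$. By concavity, $|\bar\Xi|$ is also a local supermartingale.

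Let $c_0\ge1$ be a Burkholder--Davis--Gundy constant for continuous Hilbert space valued martingales, valid for exponents in $[1,2]$. The times $T_j=\inf\{t:4c_0^2\Lambda A_t\ge j\}\wedge T$ split $[0,T]$ into at most $C\kappa$ intervals. On each of them the weight $e^{-\beta A_t/2}$ varies by a factor of at most $2$. Let $W_j=e^{-\beta A_{T_j}/2}\sup_{[T_j,T_{j+1}]}|\Xi|$. Then
\[
\|W_j\|_{L^s}\le\|\bar\Xi_{T_j}\|_{L^s}+4c_0\|F\|_{L^s}+\tfrac12\|W_j\|_{L^s}.
\]
After localization the last term can be absorbed, so
\begin{equation}\label{block}
\big\|\sup\nolimits_{[T_j,T_{j+1}]}|\bar\Xi|\big\|_{L^s}\le2\|\bar\Xi_{T_j}\|_{L^s}+8c_0\|F\|_{L^s}.
\end{equation}

Write $\Xi=\sum_l\Xi^l$, where $\Xi^l$ solves the equation with $f$ and $g$ restricted to $(T_l,T_{l+1}]$. It vanishes up to $T_l$. By \eqref{block} and the supermartingale property, $\|\bar\Xi^l_{T_j}\|_{L^s}\le8c_0\|F\|_{L^s}$ for all $j$. Apply \eqref{block} to each $\Xi^l$ on each interval, and sum over $j$ and $l$.
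\end{proof}

\begin{theorem}\label{thm:obj}
If $\|\varphi\|<\infty$, then $\E g_\theta(\varphi)=\E\int_0^T\langle\varphi,u^*\rangle\,\d t$. Consequently, for every mean profile with $\|u\|<\infty$,
\[
\mathcal J(u):=\E\big(2g_\theta(u)-[u]^2\big)=\|u^*\|^2-\|u-u^*\|^2 .
\]
\end{theorem}

\begin{proof}
Let $\psi=\varphi-\Xi\theta^\top$. By Lemma \ref{lem:stab}, $\Xi=\int\Gamma^*\psi\,\d B$ is a square integrable martingale. We compute $\E\langle\Xi_T,\int_0^Tu^*\theta\,\d t\rangle$ once by the martingale property and once by the It\^o isometry. Together with \eqref{fix}, this gives
\[
\E\int_0^T\langle\Xi\theta^\top,u^*\rangle\,\d t=\E\int_0^T\langle\psi,\Gamma Zu^*\rangle\,\d t=\E\int_0^T\langle\psi,\Gamma(\tau\theta^\top)-u^*\rangle\,\d t .
\]
Since $\psi+\Xi\theta^\top=\varphi$, the claim follows.
\end{proof}

\begin{remark}
Raising $\mathcal J$ is the same as moving closer to the equilibrium. For a linear actor $u^\phi=\sum_j\phi_j\varphi_j$, the objective is a concave quadratic in $\phi$. Exact gradient ascent with a small constant step improves it at each iteration and converges geometrically, from any initial value, to the best approximation of $u^*$ in the span. Given $\theta$, one episode yields the unbiased gradient $2g_\theta(\varphi_j)-2\int_0^T\langle\varphi_j,u^\phi\rangle\d t$.
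\end{remark}

\section{RL algorithm design}\label{sec:5}

Two difficulties remain: $\theta$ is unknown, and $g_\theta$ has heavy tails. The next result handles both. Put
\[
\mathcal E(\eps)=\mathcal R_A(\eps)\ \text{ in a common market},\qquad\mathcal E(\eps)=e^{\Lambda A}\eps\ \text{ otherwise}.
\]
In both cases $\mathcal E(\eps)$ is the minimum of $e^{\beta A}\eps^{2-2/p}$ over growth pairs, and $\mathcal E(t\eps)\le t\,\mathcal E(\eps)$ for $t\ge1$.

\begin{proposition}\label{prop:plug}
There is an absolute constant $c_1>0$ with the following property. Suppose that $\|\vartheta-\theta\|^2\le c_1/(\kappa^6m)$ and $\|\varphi\|<\infty$. With probability at least $7/8$, the average of $g_\vartheta(\varphi)$ over $m$ episodes differs from $\E\int_0^T\langle\varphi,u^*\rangle\d t$ by at most
\[
C\kappa^8|\tau|\sqrt{\mathcal E(1/m)}\,\|\varphi\| .
\]
\end{proposition}

\begin{proof}
Fix a growth pair that attains $\mathcal E(1/m)$, and let $1/q=1-1/p$. Put $\eta=1/(6C_0\kappa^3)$, and choose $c_1$ so that $c_1\kappa^{-6}=\eta^2/16$.

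Let $\delta$ equal $\theta-\vartheta$ until $\int_0^t|\theta-\vartheta|^2\d s$ reaches $\eta^2$, and zero afterwards. Put $\tilde\theta=\theta-\delta$. By Markov's inequality, $\tilde\theta=\vartheta$ in all $m$ episodes with probability at least $15/16$. It therefore suffices to study $g_{\tilde\theta}(\varphi)$. Note that $[\delta]\le\eta\le1$ and $[\tilde\theta]\le2\sqrt\kappa$. As $q\ge2$,
\begin{equation}\label{deltaq}
\|[\delta]\|_{L^q}\le\|\delta\|^{2/q}\le m^{-1/q}.
\end{equation}

Let $\Xi$ and $\tilde\Xi$ be the traces for $\theta$ and $\tilde\theta$. Put $D=\tilde\Xi-\Xi$, $\psi=\varphi-\Xi\theta^\top$ and $\tilde\psi=\varphi-\tilde\Xi\tilde\theta^\top$. Then $\tilde\psi-\psi=\tilde\Xi\delta^\top-D\theta^\top$ and
\[
\d D=\big(\Gamma^*(\tilde\Xi\delta^\top)-\Gamma^*(D\theta^\top)\big)\d B+(\Gamma^*\tilde\psi)\delta\,\d t .
\]
Write $W=[\varphi]+\sup_te^{-\beta A_t/2}|\tilde\Xi_t|$ and $D^\star=\sup_t|\bar D_t|$. For this equation the variable $F$ of Lemma \ref{lem:stab} is at most $\sqrt\Lambda\,[\delta](1+[\tilde\theta])W\le3\kappa[\delta]W$. Hence
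\begin{equation}\label{Dbound}
\|D^\star\|_{L^s}\le3C_0\kappa^3\big\|[\delta]W\big\|_{L^s},\qquad s\in\{1,p\}.
\end{equation}

For $s=p$ the right side is at most $\frac12\|W\|_{L^p}$. Lemma \ref{lem:stab}, applied to $\Xi$, now gives $\|W\|_{L^p}\le C\kappa^3\|\varphi\|+\frac12\|W\|_{L^p}$. The same inequality holds up to the first time that $|\tilde\Xi|$ reaches any given level, so the last term can be absorbed. Using also \eqref{Dbound} with $s=1$, H\"older's inequality and \eqref{deltaq}, we obtain
\[
\|W\|_{L^p}\le C\kappa^3\|\varphi\|,\qquad\E\big([\delta]W+D^\star\big)\le C\kappa^6m^{-1/q}\|\varphi\| .
\]

We have $[\tilde\psi]\le2\sqrt\kappa\,e^{\beta A/2}W$ and $[\tilde\psi-\psi]\le e^{\beta A/2}([\delta]W+\sqrt A\,D^\star)$. The Cauchy--Schwarz inequality in time gives
\begin{align*}
|g_{\tilde\theta}(\varphi)|&\le C\kappa^2|\tau|e^{\beta A/2}W,\\
|g_{\tilde\theta}(\varphi)-g_\theta(\varphi)|&\le C\kappa^2|\tau|e^{\beta A/2}\big([\delta]W+D^\star\big).
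\end{align*}
By Theorem \ref{thm:obj}, the bias of $g_{\tilde\theta}(\varphi)$ is at most $C\kappa^8|\tau|e^{\beta A/2}m^{-1/q}\|\varphi\|$. For independent centered variables and $p\in[1,2]$, \citet{BE65} proved $\E|\sum_j\xi_j|^p\le2\sum_j\E|\xi_j|^p$. So the mean absolute fluctuation of the average obeys the same bound as the bias. Markov's inequality at level $1/16$ completes the proof.
\end{proof}

The algorithm uses median-of-means tournaments, following \citet{LM20} and \citet{LL20}. That the median of means adapts to low moments is known from \citet{BCL13}. Suppose that each element $x$ of a finite class has a score $\ell(x)$ in each episode. Take $J$ blocks of $m$ episodes, and let $\mathcal T(x,x')$ be the median of the block averages of $\ell(x')-\ell(x)$. The \emph{$(J,m)$-tournament} returns a minimizer of $\max_{x'}\mathcal T(x,x')$.

\begin{algorithm}[ht]
\caption{}\label{alg}
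\textbf{Input:} $n$ episodes, the bound $A$, an accuracy $\eps$, a finite class $\Theta$ of candidates for $\theta$, and a finite class $\mathcal U$ of candidate mean profiles.

\textbf{Learning procedure:}
\begin{enumerate}
\item Let $J$ be the smallest odd integer with $J\ge16n\eps$. Put $m_1=\lfloor1/(40\eps)\rfloor$ and $m_2=\lfloor c_2/(\kappa^7\eps)\rfloor$, where $c_2\le1/40$ is a small absolute constant. If $m_2=0$, return any $\hat u\in\mathcal U$.
\item Select $\hat\theta\in\Theta$ by the $(J,m_1)$-tournament with score $\ell_1(\vartheta)=2\int_0^T\vartheta\cdot\d R-[\vartheta]^2$.
\item On unused episodes, select $\hat u\in\mathcal U$ by the $(J,m_2)$-tournament with score $\ell_2(u)=2g_{\hat\theta}(u)-[u]^2$.
\item Return $\hat u$, randomized according to \eqref{quantile}.
\end{enumerate}
\end{algorithm}

The score $\ell_1(\vartheta)$ is twice the discounted log-return of the portfolio with exposure $\vartheta$ per unit of wealth. Step 2 is thus a policy search for the myopic, growth-optimal portfolio.

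\begin{theorem}\label{thm:upper}
Suppose that $A_T\le A$, that $[\vartheta]^2\le A$ on $\Theta$, and that $[u]\le U$ on $\mathcal U$. Let $\alpha\in(0,1)$ and
\[
\eps\ge\max\Big\{\frac{\log(2|\Theta||\mathcal U|/\alpha)}n,\ \min_{\vartheta\in\Theta}\|\vartheta-\theta\|^2\Big\}.
\]
With probability at least $1-\alpha$, the output of Algorithm \ref{alg} satisfies
\[
\|\hat u-u^*\|\le\min_{u\in\mathcal U}\|u-u^*\|+C\kappa^{12}\Big(|\tau|\sqrt{\mathcal E(\eps)}+U\sqrt\eps\Big).
\]
\end{theorem}

\begin{proof}
If $m_2=0$, then $\eps>c_2\kappa^{-7}$, and the claim holds because $\mathcal U$ has diameter at most $2U$. Assume $m_2\ge1$. Since $n\eps\ge\log2$, we have $J\le19n\eps$, so at most $n$ episodes are used.

We first analyze a general tournament. Let $d(x)=\|x-x^*\|$ for some target $x^*$. Suppose that for each pair $x,x'$, a block average lies within $\varrho\|x-x'\|$ of $d(x)^2-d(x')^2$ with probability at least $3/4$. By Hoeffding's inequality, $\mathcal T(x,x')$ does so with probability at least $1-e^{-J/8}$. Assume that this happens for all pairs. Let $x_0$ minimize $d$, and put $d_0=d(x_0)$. For all $x'$ and $x$,
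\begin{align*}
\mathcal T(x_0,x')&\le(d_0+d(x'))(d_0-d(x')+\varrho)\le\varrho(2d_0+\varrho),\\
\mathcal T(x,x_0)&\ge(d(x)+d_0)(d(x)-d_0-\varrho).
\end{align*}
The second bound exceeds the first if $d(x)>d_0+2\varrho$. So the winner satisfies
\begin{equation}\label{winner}
d(\hat x)\le d_0+2\varrho .
\end{equation}

In Step 2,
\[
\ell_1(\vartheta')-\ell_1(\vartheta)=2\int_0^T(\vartheta'-\vartheta)\cdot\d B+\int_0^T(\vartheta'-\vartheta)\cdot(2\theta-\vartheta-\vartheta')\,\d t .
\]
Its mean is $\|\vartheta-\theta\|^2-\|\vartheta'-\theta\|^2$, and its $L^2$ norm is at most $(2+4\sqrt A)\|\vartheta'-\vartheta\|$. By Chebyshev's inequality we may take $\varrho=C\sqrt{\kappa\eps}$, and \eqref{winner} gives $\|\hat\theta-\theta\|^2\le C\kappa\eps$. For $c_2$ small enough, this is at most $c_1/(\kappa^6m_2)$.

In Step 3 we condition on such a $\hat\theta$. We apply Proposition \ref{prop:plug} with $\varphi=u'-u$. To the term $[u']^2-[u]^2$, whose absolute value is at most $2U[u'-u]$, we apply Chebyshev's inequality at level $1/8$. So the tournament condition holds with target $u^*$ and
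\[
\varrho=C\kappa^8|\tau|\sqrt{\mathcal E(1/m_2)}+CU/\sqrt{m_2}.
\]
As $1/m_2\le C\kappa^7\eps$, \eqref{winner} yields the stated bound. The failure probability is at most $(|\Theta|^2+|\mathcal U|^2)e^{-J/8}\le\alpha$.
\end{proof}

Truncation extends the guarantee to unbounded Sharpe ratios and parametric actors.

\begin{corollary}\label{cor:unbounded}
Assume only that $\E e^{\bar\beta A_T}<\infty$ with $\bar\beta>\Lambda$, and that $[u^*]$ has moments of all orders. Suppose that $(\theta,u^*)$ belongs to a known family of candidates $(\theta^\phi,u^\phi)$, which is Lipschitz for $\|\cdot\|$ in a parameter $\phi$ from a bounded subset of a Euclidean space. For each $\varrho<1-\Lambda/\bar\beta$, Algorithm \ref{alg} with suitable inputs satisfies $\PP(\|\hat u-u^*\|^2\le n^{-\varrho})\to1$.
\end{corollary}

\begin{proof}
Fix a small $\zeta>0$. Put $A=(1+2\zeta)\bar\beta^{-1}\log n$, $U=n^\zeta$, $\eps=n^{\zeta-1}$ and $\alpha=1/n$. Let $x^{(a)}$ denote the process $x$ set to zero once $\int_0^t|x|^2\d s$ reaches $a^2$. For any process $x^*$ and any $a\ge1$,
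\[
\|x^{(a)}-x^*\|^2\le(1+a^2)\|x-x^*\|^2+\E\big([x^*]^2\mathbf 1_{\{[x^*]>a-1\}}\big).
\]
Form $\Theta$ and $\mathcal U$ from a $1/n$-net of parameters, stopping at levels $\sqrt A$ and $U$. These classes have polynomial size in $n$, and they approximate $\theta$ and $u^*$ with squared error $o(1/n)$.

On the same space, keep all candidates and volatilities but replace $\theta$ by $\theta'=\theta^{(\sqrt A)}$. Then $\|\theta-\theta'\|^2=o(1/n)$. The two samples coincide except with probability $n\PP(A_T\ge A)\to0$. The new equilibrium $u'$ vanishes after the stopping time, so $u'=\Gamma(\tau\theta'^\top-Zu')$. With $\beta=\Lambda+\zeta$, Proposition \ref{prop:eq} gives
\[
\|u^*-u'\|^2=O\big(\|\theta-\theta'\|_{(\beta)}^2\big)=O\big(e^{-(\bar\beta-\beta)A}\big).
\]
Theorem \ref{thm:upper} in the new market now gives the squared error $O(n^{-1+\Lambda/\bar\beta+C\zeta})$.
\end{proof}

In the Gaussian mean return model, $\theta=Y$ is an Ornstein--Uhlenbeck process with speed $\iota$ and volatility $v$, and $u^*$ is affine in $Y$. The covariance operator of $Y$ on $L^2[0,T]$ has norm at most $v^2/\iota^2$, so every $\bar\beta<\iota^2/(2v^2)$ gives a finite exponential moment. For the values $\iota=0.27$ and $v=0.065$ used by \citet{GHWY25}, the corollary gives the rate $n^{-0.88}$ on every horizon.

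\section{Lower bounds}\label{sec:6}

\subsection{A family of markets}

In this section vector norms are Euclidean. Let $T=2$ and $b_l=1$, and let the $e_l$ be constant. Fix $a_1,a_2>0$ with $a_1+a_2=A$, and vectors $\mathbf e,\xi\in\R^d$ with $|\mathbf e|=1$ and $|\xi|\le1$. The observed factor is
\[
Y_t=\xi\cdot B_{t\wedge1}+\sqrt{1-|\xi|^2}\,\widetilde B_{t\wedge1},
\]
where $\widetilde B$ is an independent Brownian motion. An independent label $\Upsilon$, uniform on $\{1,\dots,H\}$, is observed at time $0$. For a function $f:\R\to[0,1]$ and $\omega\in\{0,1\}^H$, market $\omega$ has
\begin{equation}\label{hard}
\theta^\omega_t=\sqrt{a_1}\,\mathbf e\quad(t\le1),\qquad\theta^\omega_t=\sqrt{a_2(1-\omega_\Upsilon f(Y_1))}\,\mathbf e\quad(t>1).
\end{equation}
Let $u^\omega$ be its equilibrium. The learner knows everything except $\omega$. Define an $N\times N$ matrix $M$, a vector $\mathbf m$ and a number $\nu$ by
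\[
Mx=\Gamma(x\xi^\top)\mathbf e,\qquad\mathbf m=\Gamma(\tau\mathbf e^\top)\mathbf e,\qquad\nu=\tfrac12\|M-M^\top\|_{\rm op}.
\]

\begin{lemma}\label{lem:lower}
Suppose that $\mathbf l^\top M=\mu\,\mathbf l^\top$ for a real unit vector $\mathbf l$, and that $s=\mu\sqrt{a_1}\ge1$. Put $\eps=\min\{1,H/(na_2)\}$. There is a function $f$ such that every learner has, in some market $\omega$ and with probability at least $1/7$,
\[
\|\hat u-u^\omega\|\ge\frac{c\,a_2|\mathbf l\cdot\mathbf m|}{\sqrt{a_1}}\times
\begin{cases}1,&\eps\ge e^{-s^2/2},\\ s^{-1}\sqrt{\mathcal R_{s^2}(\eps)},&\text{otherwise}.\end{cases}
\]
Moreover, $[u^\omega]\le\|\Gamma\|_{\rm op}\big(\sqrt A\,|\tau|+Ca_2s^{3/2}e^{a_1\nu^2/2}|\mathbf m|\big)$ for all $\omega$.
\end{lemma}

\begin{proof}
\emph{Choice of $f$.} Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
\[
x=\min\{\sqrt{2\log(1/\eps)},2s\},\qquad f(y)=\sqrt\eps\,e^{x^2/4}\chi(-s(y+x)).
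\]
Then $0\le f\le1$, $f$ vanishes on $[0,\infty)$, $\E f(Y_1)^2\le\eps$, and $\|f'\|_{H^1(\R)}\le Cs^{3/2}$.

\emph{The equilibria.} Let the $\R^N$-valued function $v$ solve
\[
v_t+\tfrac12v_{yy}=\sqrt{a_1}\,Mv_y\quad(t<1),\qquad v(1,\cdot)=a_2f\,\mathbf m .
\]
It is given by the Fourier multiplier $\exp(-(1-t)(z^2/2+\mathrm iz\sqrt{a_1}M))$. The norm of this multiplier is at most $\exp((1-t)(\nu\sqrt{a_1}|z|-z^2/2))\le e^{a_1\nu^2/2}$. So $v$ is smooth, and the Sobolev inequality gives $|v_y|\le Ca_2s^{3/2}e^{a_1\nu^2/2}|\mathbf m|$. Consider
\[
u=\Gamma\big(\tau(\theta^\omega)^\top+\omega_\Upsilon\mathbf 1_{\{t\le1\}}v_y(t,Y_t)\xi^\top\big).
\]
By It\^o's formula,
\begin{align*}
\int_0^2u\theta^\omega\d t&=A\mathbf m+\omega_\Upsilon\Big(\int_0^1\sqrt{a_1}Mv_y\,\d t-a_2f(Y_1)\mathbf m\Big)\\
&=A\mathbf m-\omega_\Upsilon\Big(v(0,0)+\int_0^1v_y\,\d Y\Big).
\end{align*}
Hence $Zu=-\omega_\Upsilon\mathbf 1_{\{t\le1\}}v_y\xi^\top$, and $u$ solves \eqref{fix}. Thus $u=u^\omega$, which proves the bound on $[u^\omega]$.

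\emph{Separation.} Let $\Delta^2=\E\int_0^1|\Gamma(v_y\xi^\top)|^2\d t$. We have $\mathbf l\cdot v=a_2(\mathbf l\cdot\mathbf m)F$, where $F(t,y)=\E f(y-s(1-t)+Y_{1-t})$. Therefore
\[
|\Gamma(v_y\xi^\top)|\ge|\mathbf l^\top Mv_y|=\mu a_2|\mathbf l\cdot\mathbf m||F_y| .
\]
Also $f(Y_1)-F(0,0)=\int_0^1F_y\,(\d Y+s\,\d t)$, and the left side equals $-F(0,0)$ on $\{Y_1\ge0\}$. Taking $L^2$ norms gives $(1+s)(\E\int_0^1F_y^2\d t)^{1/2}\ge F(0,0)/\sqrt2$. Consequently
\begin{equation}\label{sep}
\Delta\ge\frac{a_2|\mathbf l\cdot\mathbf m|}{\sqrt{8a_1}}\,F(0,0).
\end{equation}

Put $t_0=(x-s)_++1/s$. Then $F(0,0)\ge\sqrt\eps\,e^{x^2/4}\PP(Y_1\ge t_0)$. If $\eps\ge e^{-s^2/2}$, this is at least $\PP(Y_1\ge1)$. In general $t_0\le2s$ and $t_0^2\le(x-s)_+^2+3$. The bound $\PP(Y_1\ge t)\ge ce^{-t^2/2}/(1+t)$ and \eqref{rate} give
\begin{equation}\label{F00}
F(0,0)^2\ge cs^{-2}\eps\,e^{x^2/2-(x-s)_+^2}=cs^{-2}\mathcal R_{s^2}(\eps).
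\end{equation}

\emph{Testing.} We use Assouad's method; see \citet{T09}. Let $\omega$ and $\omega'$ differ in one coordinate. By Girsanov's theorem, the relative entropy between the laws of the two samples is
\[
\frac{na_2}{2H}\,\E\big(1-\sqrt{1-f(Y_1)}\big)^2\le\frac{na_2\eps}{2H}\le\frac12 .
\]
By Pinsker's inequality their total variation distance is at most $1/2$. Under the uniform prior on $\omega$, any guess of $\omega_j$ is therefore wrong with probability at least $1/4$.

All markets have the same law on $[0,1]$. Conditionally on $\Upsilon=j$, the two possible equilibria on $[0,1]$ are at distance $\Delta$. Guess $\omega_j$ by choosing the one nearer to $\hat u$, and let $\varrho$ be the fraction of wrong guesses. Then $\|\hat u-u^\omega\|^2\ge\varrho\Delta^2/4$ and $\E\varrho\ge1/4$. Since $\varrho\le1$, we get $\PP(\varrho\ge1/8)\ge1/7$ under the prior, and hence for some $\omega$. On this event the error is at least $\Delta/6$. Now use \eqref{sep} and \eqref{F00}.
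\end{proof}

\subsection{Common market}

\begin{theorem}\label{thm:lower}
Let $A\ge2$ and $H,n\ge1$, and let all agents trade one common stock. In each case below there are $2^H$ markets with $A_T\le A$ and $[u^*]\le C_1A^2|\tau|$, where $C_1$ is an absolute constant. Every learner has the stated error in one of these markets with probability at least $1/7$.
\begin{enumerate}
\item[(i)] For every $n$, $\ \|\hat u-u^*\|^2\ge cA^{-2}|\tau|^2\mathcal R_A(H/n)$.
\item[(ii)] If $0<\zeta\le1/2$ and $n\le HA^{-1}e^{(1-\zeta)A/2}$, then $\|\hat u-u^*\|\ge c\,\zeta\sqrt A\,|\tau|$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $d=1$ and $\mathbf e=\xi=1$. Then $M=I$, $\nu=0$ and $\mathbf m=\tau$, so Lemma \ref{lem:lower} applies with $\mu=1$ and $\mathbf l=\tau/|\tau|$. For (i), take $a_2=1$ and use $\mathcal R_{A-1}\ge\mathcal R_A/e$. For (ii), take $a_2=\zeta A$, so that $\eps\ge e^{-a_1/2}$.
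\end{proof}

The myopic profile $\tau\theta^\top$ has norm at most $\sqrt A\,|\tau|$. So the error in (ii) is a fixed fraction of the whole myopic position. For $H=1$ both markets belong to the model of Example \ref{ex:source}, with $m=0$, $v=\mathbf 1_{\{t\le1\}}$ and $\rho=1$. Taking $\xi=\rho\in(0,1)$ gives incomplete markets, with $\rho^2A$ in place of $A$ in the exponent.

\begin{corollary}\label{cor:minimax}
Let $A\ge2$ and $n\ge H\ge1$. Consider classes $\Theta$ and $\mathcal U$ with at most $2^H$ elements each, satisfying $[\vartheta]^2\le A$ and $[u]\le C_1A^2|\tau|$. Let $\mathrm{err}(A,H,n)$ be the infimum of the numbers $x$ such that, for all such classes, some learner achieves $\|\hat u-u^*\|^2\le x|\tau|^2$ with probability at least $9/10$ in every common market with $\theta\in\Theta$ and $u^*\in\mathcal U$. Then
\[
cA^{-2}\,\mathcal R_A(H/n)\le\mathrm{err}(A,H,n)\le CA^{28}\,\mathcal R_A(H/n).
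\]
\end{corollary}

\begin{proof}
The lower bound is Theorem \ref{thm:lower}(i). For the upper bound, apply Theorem \ref{thm:upper} with $\alpha=1/10$ and $\eps=5H/n$, and use $H/n\le\mathcal R_A(H/n)$.
\end{proof}

\begin{remark}
These lower bounds concern the equilibrium portfolio, which is also the object of the convergence theorems and experiments of \citet{GHWY25}. They do not say that a profile with small incentives to deviate is hard to find. For example, in every market used for Theorem \ref{thm:lower}(i), the profile $u^0$ with $\omega=0$ leaves Agent $i$ a gain \eqref{gain} of at most $\eps/\gamma_i$.
\end{remark}

\subsection{Directed ring}

In a common market, competition changes the minimax error only through the scale $|\tau|$. With specialized agents it can change the exponent.

Let $\phi=2\pi/N$, $k=\cos\phi$ and $d=2$. In the \emph{ring game}, Agent $j\in\mathbb Z/N\mathbb Z$ has relative wealth $X_j-kX_{j+1}$ and risk tolerance $1/\gamma_j=2+\cos j\phi$. He trades a single stock, with loading $e_j=(\cos j\phi,\sin j\phi)$.

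\begin{theorem}\label{thm:ring}
There is $N_0$ such that the following holds in the ring game for $N\ge N_0$, $A\ge1$ and $n\le\exp(N^2A/800)$. There are two markets with $A_T\le A$ and $[u^*]\le N^Ce^{CA}$. The first is a Black--Scholes market, with constant equilibrium $u^0$. Every learner has, in one of the two markets and with probability at least $1/7$,
\[
\|\hat u-u^*\|\ge c\,\|u^0\| .
\]
\end{theorem}

\begin{proof}
In \eqref{hard} take $H=1$, $a_1=a_2=A/2$, $\mathbf e=(1,0)^\top$ and $\xi=(0,1)^\top$. Let $(\Sigma x)_j=x_{j+1}$, $D_c=\mathrm{diag}(\cos j\phi)$, $D_s=\mathrm{diag}(\sin j\phi)$ and $G=(I-k^2\Sigma)^{-1}$. Since $e_j\cdot e_{j+1}=k$, \eqref{proj} shows that $\Gamma z$ has rows $\alpha_je_j$ with $\alpha=G\,(e_j\cdot(Lz)_j)_j$. Hence
\[
M=D_cGD_s(I-k\Sigma),\qquad\mathbf m=D_c\alpha^0,\qquad\alpha^0=GD_c(1/\gamma_j)_j,\qquad\|u^0\|=\sqrt A\,|\alpha^0| .
\]
The addition formula for the sine gives $D_s\Sigma=\Sigma(kD_s-\sin\phi\,D_c)$. Therefore
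\[
M=D_cD_s+k\sin\phi\;D_cG\Sigma D_c .
\]

The circulant matrix $G$ has eigenvalue $1/\sin^2\phi$ on the vector $\mathbf 1$. For $j\ne0$ modulo $N$ we have $|1-k^2e^{\mathrm ij\phi}|\ge\sin\phi$. Thus
\begin{equation}\label{G}
G=\frac{\mathbf 1\mathbf 1^\top}{N\sin^2\phi}+G',\qquad\|G'\|_{\rm op}\le\frac1{\sin\phi}.
\end{equation}
With the unit vector $\mathbf c=\sqrt{2/N}\,(\cos j\phi)_j$, this yields
\[
M=\tfrac12\cot\phi\ \mathbf c\mathbf c^\top+E,\qquad\|E\|_{\rm op}\le\tfrac32,\qquad\nu\le1 .
\]

The first term of $M$ is symmetric. So when $E$ is replaced by $tE$ with $t\in[0,1]$, all eigenvalues stay within $3/2$ of $0$ or of $\frac12\cot\phi$. For large $N$ these two discs are disjoint. By continuity the second contains exactly one eigenvalue $\mu$ of $M$, which must be real. In particular $\mu\ge N/14$ for large $N$. Its unit left eigenvector satisfies $\mu\mathbf l=\frac12\cot\phi\,(\mathbf l\cdot\mathbf c)\mathbf c+E^\top\mathbf l$, so $|\mathbf l\cdot\mathbf c|\to1$.

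The vector $D_c(1/\gamma_j)_j$ has average $1/2$ and norm at most $3\sqrt N$. By \eqref{G},
\[
\Big|\alpha^0-\frac{\mathbf 1}{2\sin^2\phi}\Big|\le\frac{3\sqrt N}{\sin\phi}.
\]
It follows that $|\mathbf l\cdot\mathbf m|/|\alpha^0|\to1/\sqrt2$.

Finally, $s^2/2=\mu^2A/4\ge N^2A/784$. For large $N$ we therefore have $s\ge1$ and $na_2\le e^{s^2/2}$. Lemma \ref{lem:lower} gives an error of at least $c\sqrt A\,|\alpha^0|=c\|u^0\|$. It also gives the bound on $[u^*]$, because $\|\Gamma\|_{\rm op}$, $|\tau|$, $|\mathbf m|$ and $\mu$ are at most polynomial in $N$.
\end{proof}

The proof shows the mechanism. Each agent hedges the future gains of his neighbour with a slightly different asset, and these hedges accumulate around the ring. The initial portfolios then depend on the Sharpe ratio that would follow a move of order $N\sqrt A$ standard deviations in the unpriced factor.

\begin{remark}
Theorem \ref{thm:upper} matches this bound. On the ring $\Lambda\le N^2/4$, and the squared norm $x^\top Lx$ of Lemma \ref{lem:stage} lies between $1-k$ and $2$ times the Euclidean one. So $\exp(CN^2A)$ episodes suffice for any fixed relative error and class size, whenever $U\le N^Ce^{CA}$.

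More generally, consider all games with at most $N$ agents and spectral radius at most $k$, and let $\Lambda$ be the minimum in \eqref{Lambda}. For large $\Lambda$, the ring with $\lfloor\sqrt\Lambda\rfloor$ agents is one of these games. Hence the exponent $\Lambda A$ in Theorem \ref{thm:upper} is optimal over this family up to an absolute factor.
\end{remark}

\section{Conclusion}\label{sec:7}

The time-consistent Nash equilibrium of the exploratory mean-variance game maximizes a concave objective that can be estimated from price paths. It can therefore be learned in general incomplete markets without a good initial value. The real obstacle is statistical, because the equilibrium depends on market scenarios that are rarely observed. In a common market this gives the minimax rate \eqref{rate}, with a threshold at $e^{A/2}$ episodes. Reciprocal competition preserves the large-sample rate $e^A/n$, whereas one-way competition among specialized agents can multiply the exponent by a factor of order $N^2$.

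We have not optimized the polynomial factors, and we make no claim about the running time of Algorithm \ref{alg}, which compares all pairs of candidates. The exact threshold for a given network of specialized agents, and the effect of observing prices only at discrete times, remain open.

\end{document}
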